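# The Fastest Clocks for Log-Linear Learning in Semi-Anonymous Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semi-anonymous potential game with $n$ agents, log-linear learning can take exponentially long to approach the maximum potential. Letting the agents' clock rates depend on current action counts is known to make this time roughly linear in $n$. We determine how far the idea can be pushed. The answer depends on how many independent counts the clocks observe. If every clock observes at least two, then for rationality parameters $\beta$ between a large constant and a small multiple of $n$, the optimal worst-case convergence time is $\Theta(1+n/\beta^2)$. It is therefore independent of $n$ once $\beta\ge\sqrt n$. The optimal clocks have no memory, ignore payoffs, and never run faster than the standard clock. If some population observes only one count, linear time is necessary for every $\beta$, as it is for all reversible clocks. In particular, when agents observe only their own population, bounded time is achievable if and only if every population has at least three actions.

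## I. Introduction

A common approach to distributed control is to design the agents' utilities so that the system objective is a potential function [13], and then let the agents learn. *Log-linear learning* [4] suits this approach because, at low noise, its long-run behavior concentrates on the global maximizers of the potential. Its weakness is speed: escaping an inefficient equilibrium may take time exponential in the number of agents.

The algorithm has two components. A response rule specifies what a revising agent chooses, and a clock specifies who revises. Shah and Shin [14] showed that changing only the clock removes the exponential delay in anonymous games with a Lipschitz potential. Borowski and Marden [5] extended this to *semi-anonymous* games, which have several populations. Their agents revise at a rate inversely proportional to the number of agents in their population sharing their action. For fixed action sets, the expected potential comes within $\varepsilon$ of its maximum in time $(\lambda/\varepsilon)^{O(1/\varepsilon)}\,n\log\log n$, where $\lambda$ is the Lipschitz constant.

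To our knowledge, this is still the best dependence on $n$ established for log-linear learning in these games. Maddux, Ouhamma and Kamgarpour [12] remove the Lipschitz assumption at the price of a higher power of $n$. Times independent of $n$ are known for $2\times2$ coordination games with sufficient noise or payoff advantage [9], and for approaching some Nash equilibrium when there are aggregate shocks [1]. Neither result locates the global maximum of a general potential. Strategy-dependent revision rates are also studied in [8], with a focus on stability.

We ask which clock is fastest, and what it must observe. Our contributions are as follows:

– In Theorem 1, we construct clocks with convergence time $O(1+n/\beta^2)$ whenever each clock observes a state of dimension at least two. If the clocks observe all populations, the time is also polynomial in $1/\varepsilon$.

– In Theorem 2, we show that no clock improves on the order $1+n/\beta^2$. Neither does a central scheduler with unlimited memory.

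– In Theorem 3, we show that every reversible clock needs time $n(\lambda/\varepsilon)^{\Omega(1/\varepsilon)}$, whatever the value of $\beta$. This covers the clocks of [4], [5] and [14], and every clock that observes a one-dimensional state.

The use of irreversible motion to avoid diffusive delays comes from lifted Markov chains [6], [7]; see [2] for a recent application to mixture models. A lifted chain carries auxiliary variables and uses the target distribution to decide when to turn. A clock can do neither. The main difficulty is therefore to measure the potential, and store the measurement, using only the action counts. Our storage mechanism is a reflected random walk, as in Lindley's recursion [10]. Theorem 2 uses a change of measure familiar from bandit lower bounds [3].

## II. Semi-Anonymous Potential Games and Clock Rules

Consider $n$ agents divided into $m$ populations. Population $j$ has $n_j$ agents, who share a set of $s_j\ge2$ actions. The *aggregate state* is $x=(x_j^k)$, where $nx_j^k$ agents of population $j$ play action $k$. Let $X$ be the set of aggregate states.

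**Definition 1** ([5]). The game is a *semi-anonymous potential game* if each agent's utility depends only on its action and on $x$, and there is a function $\phi:X\to\mathbb R$ such that every unilateral deviation changes the deviator's utility and $\phi$ by the same amount.

Let $\Phi_\lambda$ be the set of $\phi:X\to[0,1]$ with $|\phi(x)-\phi(x')|\le\lambda\|x-x'\|_1$. Each is the potential of an identical-interest game. We assume throughout that, for some $\kappa\geq 1$,
$$n_j\ge n/\kappa\ \text{ for all } j,\qquad \lambda\ge2\kappa,\qquad 0<\varepsilon\le1/64,\qquad n\ge\lambda/\varepsilon .$$

Suppose an agent of population $j$ playing action $k$ revises at state $x$. The states it can produce form the *menu*
$$K=\{x+(e_j^l-e_j^k)/n:\ 1\le l\le s_j\},$$
where the $e_j^l$ are standard basis vectors. Under log-linear learning, the next state is drawn from $K$ with probability proportional to $w=e^{\beta\phi}$. We never alter this response rule.

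To describe what the clocks observe, partition the populations into $q$ *teams*. Team $a$ has *dimension* $d_a=\sum_{j\in a}(s_j-1)$, and $d=\sum_ad_a$. At one extreme each population is its own team. At the other there is a single team.

**Definition 2.** A *clock rule* $\rho$ gives each agent of population $j$ playing action $k$ an independent Poisson clock of rate $\rho_j^k(x)>0$, such that:

(i) $\rho_j^k(x)$ depends on $x$ only through the aggregate state of the team containing $j$;

(ii) $\sum_{j,k}x_j^k\rho_j^k(x)\le1$, so that the total revision rate is at most $n$.

The rule may depend on the parameters $n_j,s_j,\lambda,\varepsilon,\beta$, but not on $\phi$. Its *convergence time* $T(\rho,\beta)$ is the infimum of all $T$ such that
$$\mathbb E[\phi(x(t))]\ge\max_X\phi-\varepsilon\tag{1}$$
for all $t\ge T$, all initial states and all $\phi\in\Phi_\lambda$.

At a given state, different pairs $(j,k)$ generate different menus. Write $c(x,K)=x_j^k\rho_j^k(x)$ for the pair that generates $K$ at $x$.

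**Definition 3.** A team's clock is *reversible* if there is a positive probability distribution $\nu$ on the team's states such that, for each menu $K$, the product $\nu(x)c(x,K)$ is the same for all $x\in K$.

**Example 1** (Known clocks). Let $v_j^k=nx_j^k$. Any rule of the form $\rho_j^k=f_{jk}(v_j^k)$ is reversible, with
$$\nu(x)\propto\prod_{j,k}\ \prod_{i=1}^{v_j^k}\frac1{i\,f_{jk}(i)}.$$
This includes the standard clock $f_{jk}=1$ and the clock $f_{jk}(v)=\alpha n/v$ of [5], which satisfies (ii) for $\alpha=1/\sum_js_j$. The clock of [14] has rate $\alpha n/V^k$, where $V^k$ counts the agents of all populations playing $k$. It is reversible for a single team, with $\nu\propto\prod_kV^k!/\prod_{j,k}v_j^k!$.

**Example 2** (Dimension one). A team of dimension one is a single population with two actions. Its states form a path whose edges are the menus. The equations in Definition 3 can be solved one edge at a time, so every clock for this team is reversible.

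## III. Main Results

### A. The Racetrack Clock

We describe the clock informally here and define it in Appendix B. Under the clock of [5], the state diffuses, and needs about $n^2$ revisions to cross $X$. By choosing who revises, a clock can instead push the state along a prescribed route in $O(n)$ revisions. We use a closed route that passes near every state of the team. It has about $\beta$ parallel *lanes*, which is why two dimensions are needed.

The route is cut into short stages. In each stage the state diffuses in a segment of its lane, and eventually leaves through the rear end $u^-$ or the front end $u^+$. The response rule makes the odds of a front exit approximately $e^{\beta(\phi(u^+)-\phi(u^-))}$. A front exit leads one lane down, and a rear exit leads one lane up.

These small biases telescope along the route. After some laps, the lane $\ell$ satisfies
$$2\ell/\beta\approx(\text{highest potential on the route})-(\text{current potential}).$$
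The lane is a function of the action counts, so the clock can read this gap without observing a payoff. It then halts the team for long periods at places where the gap is small.

### B. Optimal Convergence Times

**Theorem 1.** *There is a constant $C$, depending only on $d$, $\lambda$ and $\varepsilon$, for which the following holds. Suppose that:*

*(i) every team has dimension at least two;*

*(ii) $C\le\beta\le n/C$.*

*Then there is a clock rule $\rho$, with all rates at most $1$, such that*
$$T(\rho,\beta)\le C\left(1+\frac n{\beta^2}\right).$$
*One may take $C=(d\lambda/\varepsilon)^{O(qd/\varepsilon)}$ in general, and $C=(d\lambda/\varepsilon)^{O(d)}$ for a single team.*

The proof is in Appendix C. Since all rates are at most $1$, the rule is a form of inertia: each agent keeps the standard clock and skips a tick with a probability determined by its team's counts.

**Theorem 2.** *Let $P=\left(\frac{\lambda}{13\kappa d\varepsilon}\right)^d$, and suppose $P\ge16$. For every clock rule and every $\beta>0$,*
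$$T(\rho,\beta)\ge P\max\left\{\frac\varepsilon\lambda,\ \frac n{\beta^2\lambda^2}\right\}.$$

The proof is in Appendix D. It applies equally to a central scheduler that selects revising agents at total rate at most $n$ using the entire history of play.

Thus, for small $\varepsilon$ and under the conditions of Theorem 1, the optimal time is $\Theta(1+n/\beta^2)$. Bounded time first becomes possible at $\beta$ of order $\sqrt n$. At that level, each individual choice is within $O(n^{-1/2})$ of uniform. For a single team of fixed dimension and $\beta=\sqrt n$ with $n$ large, both bounds are polynomials in $\lambda/\varepsilon$ of degree $\Theta(d)$.

### C. Reversible Clocks

**Theorem 3.** *Suppose the clock of some team $a$ is reversible, and let $P_a=\left(\frac{\lambda}{13\kappa d_a\varepsilon}\right)^{d_a}$. For every $\beta>0$,*
$$T(\rho,\beta)\ge\frac n{20\kappa^2}\max\left\{e^{\beta/4},\ \left(\frac{7P_a}8\right)^{1/(32\varepsilon)}\right\}.$$

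The proof is in Appendix E. For fixed action sets, the clock of [5] is therefore optimal among reversible clocks, up to the factor $\log\log n$ and the constant in the exponent. Lowering the noise slows every reversible clock exponentially. In the range of Theorem 1, it does not slow the best clock.

Combining Theorems 1 and 3 with Example 2 gives a characterization.

**Corollary 1.** *Fix the action sets, the teams, $\kappa$, $\lambda$ and $\varepsilon$. As $n\to\infty$, the time $\inf_{\rho,\beta}T(\rho,\beta)$ is $O(1)$ if every team has dimension at least two, and $\Omega(n)$ otherwise.*

In the second case, [5] gives the upper bound $O(n\log\log n)$.

Theorem 1 describes what clocks can achieve in principle. Its constant is very large, and its clock reads exact counts. We do not claim an advantage at moderate $n$, or robustness to agents entering and leaving.

## IV. Illustrative Examples

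**Example 3** (A shared resource). Consider the three-resource system of [5]. One population chooses between $r_1$ and $r_2$, and a second of equal size chooses between $r_2$ and $r_3$. The normalized welfare is an unknown member of $\Phi_\lambda$.

If each clock observes only its own population, then in the worst case order $n^2$ revisions are necessary at the full revision rate, whatever the clock and the noise level. Now let the clocks observe the loads on $r_1$ and $r_3$. These loads determine $x$, so the populations form one team of dimension two, and $O(n)$ revisions suffice.

**Example 4** (Sensor-target assignment). Sensors of $m$ types, each type making up a fixed fraction of the total, choose among at least three regions. Let
$$\phi(x)=\sum_r\theta_r\,h_r\Big(\sum_j\sigma_jx_j^r\Big).$$
Here the target values $\theta_r\geq0$ sum to one, $\sigma_j\in[0,\lambda]$ is the strength of type $j$, and each $h_r$ is a $1$-Lipschitz function into $[0,1]$. The $h_r$ may be S-shaped, so inefficient local maxima are possible. Each type has dimension at least two. Hence $O(1)$ expected revisions per sensor suffice, even if each clock observes only sensors of its own type.

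## V. Conclusion

Linear convergence time is unavoidable for reversible clocks and for clocks that observe one count. When all clocks observe at least two counts, inertia alone achieves the optimal time $\Theta(1+n/\beta^2)$. We leave open the range $\beta>n/C$, observation patterns that are not partitions into teams, and whether several teams can achieve polynomial dependence on $1/\varepsilon$.

## Appendix

### A. Markov Chain Preliminaries

Consider the random walk on a finite connected network with effective resistance $\mathcal R$. We use three standard facts [11, Ch. 2], [15].

**(N1)** Starting from $o$, the probability of hitting $u^+$ before $u^-$ is $Z^-/(Z^++Z^-)$, where
$$Z^\pm=\tfrac12\big(\mathcal R(o,u^\pm)+\mathcal R(u^+,u^-)-\mathcal R(o,u^\mp)\big).$$

**(N2)** From any start, the expected number of visits to $y$ before hitting a set $A$ is at most $\mathcal R(y,A)$ times the total conductance at $y$.

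**(N3)** If every conductance changes by a factor in $[e^{-\theta},e^\theta]$, then so does every effective resistance.

Next, compare two processes that differ only in that certain revisions are uniform in the first and log-linear in the second. Observe both up to a stopping time, and let $V$ count these revisions. On any menu, $\beta\phi$ varies by at most $2\beta\lambda/n$. By Hoeffding's lemma, the relative entropy of the uniform choice with respect to the log-linear choice is at most $\beta^2\lambda^2/(2n^2)$. The chain rule and Pinsker's inequality bound the total variation distance between the path laws:
$$\|\mathbb P_0-\mathbb P\|_{TV}\le\frac{\beta\lambda}{2n}\sqrt{\mathbb E_0V}.\tag{2}$$
The subscript $0$ refers to the first process.

Finally, a stationary reversible chain with law $\pi$ and jump rates $Q$ satisfies
$$\mathbb E\big[(f(x(t))-f(x(0)))^2\big]\le t\sum_{x\ne x'}\pi(x)Q(x,x')(f(x')-f(x))^2.\tag{3}$$
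This follows by expanding $f$ in eigenfunctions and using $1-e^{-u}\le u$.

### B. Notation and Construction of the Racetrack Clock

Let $g=\lceil48d^2\lambda/\varepsilon\rceil$. **In Appendices B and C, the constants in $O(\cdot)$ are at most $g^{cd}$ for an absolute constant $c$.** They do not depend on $n$, $\beta$, $\phi$, or the parameter $\delta$ introduced next.

Let $1/\delta$ be an integer exceeding a sufficiently large power of $g^d$. We fix it at the end of Appendix C. Assume $\delta^{-21}\le\beta\le\delta^{21}n$, and set
$$b=\beta/n,\qquad B=\lceil\beta\rceil,\qquad L=\lceil\delta^{-9}(1+n/\beta^2)\rceil .$$
Then $n\ge\delta^{-42}$, and
$$bL\le3\delta^{12},\qquad\frac{B+L}n+\frac1\beta=O(\delta^{21}),\qquad\frac1L+\frac n{L\beta^2}\le\delta^9.\tag{4}$$

We construct the clock of one team $a$. Represent its state by $y\in\mathbb Z^{d_a}$, which lists the counts of all actions except the last one of each population. In these coordinates $\phi$ is $(2\lambda/n)$-Lipschitz. Put $G=2g^{d_a-1}$ and $H=\lfloor n/(8gG)\rfloor$. Then $n/H=O(1)$, so $(B+L)/H=O(\delta^{21})$.

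**Step 1, the route.**

**Lemma 1.** *There is a self-avoiding lattice path $z_0,\dots,z_{M/2}$ in $\mathbb Z^{d_a}$, with $M$ even and $2\le M\le g^{4d_a}$, such that:*

*(a) each $8Hz_i$ is a state in which every action has at least $8H$ agents;*

*(b) every state is within $\ell_1$ distance $3d_a^2n/g$ of some $8Hz_i$.*

*Proof.* Call a lattice point $z$ *good* if $8Hz$ satisfies (a). If $z$ is good, so is every lattice point coordinatewise between $\mathbf 1$ and $z$.

For $p\in\{0,\dots,g-1\}^{d_a}$, let $\iota(p)$ be the integer with base-$g$ digits $p_2,\dots,p_{d_a}$, and put
$$z(p)=\mathbf 1+Gp+2\iota(p)e_1 .$$
The first coordinates of these points are distinct odd numbers. Keep those $p$ for which $z(p)+e_1$ is good.

Travel from $\mathbf 1$ along the axis $\mathbf 1+\mathbb Ne_1$. On reaching the first coordinate of a kept $z(p)$, take a shortest path to $z(p)$, step to $z(p)+e_1$, and take a shortest path back to the axis. Stop after the last such excursion. Each excursion uses its own two hyperplanes, so the path is self-avoiding. All its vertices are good. Its length is at most $gG+g^{d_a}(2d_agG+1)\le g^{4d_a}/2$.

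For (b), let $u=8HG$, which lies in $[n/(g+1),n/g]$. Given a state $y$, set $p_i=\max\{0,\lfloor y_i/u\rfloor-2d_a\}\le g-1$. This $p$ is kept if, for each population $j$,
$$u\Big(s_j+\sum_ip_i\Big)\le n_j,$$
where the sum is over the coordinates of $j$. If these $p_i$ all vanish, the inequality follows from $g\ge(d+1)\kappa$. Otherwise $u\sum_ip_i\le n_j-2d_au\le n_j-s_ju$. Finally, each coordinate of $8Hz(p)-y$ has magnitude at most $(2d_a+1)u$. ∎

**Step 2, the lanes.** We draw a plan in $\mathbb Z^{d_a}$, to be enlarged by a factor of $8$ in Step 3.

**Lemma 2.** *Within $\ell_\infty$ distance $B+1$ of the polygon $Hz_0,\dots,Hz_{M/2}$, there are disjoint directed lattice cycles $\Gamma_0,\dots,\Gamma_B$ and $M$ disjoint planar rectangles with the following properties. Two rectangles lie along each edge of the polygon. Each has $B+1$ rows and $H-2B-3$ columns. Every $\Gamma_\ell$ follows the polygon out and back, crosses each rectangle along row $\ell$, and takes $O(B)$ steps between consecutive rectangles.*

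*Proof.* Let $v_i=z_i-z_{i-1}$. Since $d_a\ge2$, we may choose a signed coordinate vector $f_1\perp v_1$. Define normals $f_i$ and corner offsets $c_i$ as follows.

- If $v_{i+1}\perp f_i$, put $f_{i+1}=c_i=f_i$.
- If $v_{i+1}=\pm f_i$, put $f_{i+1}=\mp v_i$ and $c_i=f_i+f_{i+1}$.

For each integer $h$ with $1\le|h|\le B+1$, take the polygonal line through the points $Hz_i+hc_i$, $0<i<M/2$, with endpoints
$$Hz_0+hf_1-|h|v_1\quad\text{and}\quad Hz_{M/2}+hf_{M/2}+|h|v_{M/2}.$$
Its $i$th segment lies on $Hz_{i-1}+hf_i+\mathbb Rv_i$. Join the lines $h=\ell+1$ and $h=-\ell-1$ by straight segments at both ends to form $\Gamma_\ell$. The rectangles are
$$\{Hz_{i-1}+tv_i\pm(\ell+1)f_i:\ B+2\le t\le H-B-2,\ 0\le\ell\le B\}.$$

These rectangles and the $\ell_\infty$ balls of radius $B+1$ about the points $Hz_i$ are pairwise disjoint, and they cover the cycles. It remains to separate the cycles inside each ball. Write a point of the ball as $Hz_i+\zeta$. On line $h$:

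- $\langle\zeta,f_i\rangle=h$ if $v_{i+1}\perp f_i$;
- $\min\{\langle\zeta,f_i\rangle,\langle\zeta,f_{i+1}\rangle\}=h$ if $v_{i+1}=f_i$;
- $\max\{\langle\zeta,f_i\rangle,\langle\zeta,f_{i+1}\rangle\}=h$ if $v_{i+1}=-f_i$.

In the first ball, $\max\{|\langle\zeta,f_1\rangle|,-\langle\zeta,v_1\rangle\}=\ell+1$ on $\Gamma_\ell$. The last ball is symmetric. ∎

**Step 3, switches and funnels.** From its beginning, cut each rectangle into as many *stages* of $L$ columns as fit. The total number $S$ of stages is even, and both $SL/n$ and $n/(SL)$ are $O(1)$. Number the stages cyclically. A *lap* is any $S$ consecutive stages.

The *cell* $(k,\ell)$ is the path formed by the $L$ vertices of lane $\ell$ in stage $k$. It is a *switch* if $k+\ell$ is even and a *funnel* otherwise. Extend each funnel in the last stage of a rectangle along its lane, stopping just before the next rectangle. Join the cells by the following lattice edges, called *links*.

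- The last vertex of funnel $(k,\ell)$ is linked to the first vertex of switch $(k+1,\ell)$.
- The first vertex of switch $(k,\ell)$ has a *rear link* to funnel $(k,\ell+1)$.
- The last vertex of switch $(k,\ell)$ has a *front link* to funnel $(k,\ell-1)$.

Here lane $-1$ means lane $1$, and lane $B+1$ means lane $B-1$.

```
                    stage k                stage k+1
lane l+1      >>>>> funnel >>>>> --> ===== switch =====
              ^ rear link
lane l    --> ===== switch =====     >>>>> funnel >>>>>
                    front link v
lane l-1      >>>>> funnel >>>>> --> ===== switch =====
```

Now enlarge the plan by $8$, so that each edge of a cell or link becomes eight unit edges. Assign each unit edge to the nearer plan vertex, and hence to a cell. A unit edge $\{y,y+e_i\}$ lies in the menu consisting of $y$ and all $y+e_{i'}$, where $i'$ ranges over the coordinates of the same population. Thus each cell becomes a connected family of menus. The union of all these menus is the *track*. By Lemma 1(a), every action has at least $8H-d(8B+9)\geq4H$ agents at each track state.

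A unit edge assigned to the plan vertex $z$ has lower endpoint $8z+te_i$ with $-4\le t\le3$. Two of the menus can meet only if their lower endpoints are within $\ell_\infty$ distance $1$. This gives the following separation property.

**(S)** Different cells meet only at the midpoints of links. In either cell, such a midpoint lies in exactly one menu. That menu meets the other menus of the cell in exactly one state, which is not the midpoint.

Each switch therefore has an *entry* $o$, a *rear exit* $u^-$ and a *front exit* $u^+$, namely the midpoints of its three links. Its menus containing the exits are its *gates*. Its other menus form its *body*, which is connected and has $O(L)$ states.

**Step 4, the rates.** To *activate* a menu at *speed* $\eta\le1$ means to divide a total rate $\eta H$ equally among the agents who generate that menu at the current state. Rates not specified below are zero for now.

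- *In a switch.* Each state other than $u^\pm$ activates every menu of the switch that contains it. Body menus have speed $1$. The gates have speeds $\eta^\pm$, chosen below.
- *In a funnel.* The funnel's *target* is the entry of the next switch. Every other state activates, at speed $1$, the first menu of a shortest chain of the funnel's menus leading to the target.
- *Off the track.* Fix a track state $y^\circ$. Choose an action whose count exceeds its count at $y^\circ$, and activate its menu at speed $1$.

Every activated group has at least $4H$ agents, so individual rates are at most $1/4$.

The first stage of rectangle $i$ is *checkpoint* $i$. Its *reference state* $\bar y_i$ is the point $8Hz_{i'}$ near which that rectangle begins. Every $8Hz_{i'}$ is a reference state. The rear exits of the switches at checkpoint $i$ are its *parking states*, and they lie within $O(B)$ of $\bar y_i$. At each parking state, reduce the total rate from $H$ to
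$$\omega=\delta^{18}/L .$$

Lemma 3 below provides gate speeds for any nominal front-exit probability $p\in[\delta^5,1-\delta^5]$. Writing $\operatorname{logit}p=\log\frac p{1-p}$, we use
$$\begin{aligned}1-p&=\delta^3e^{-2\gamma\ell/\beta}+\delta^5&&\text{at a checkpoint, in lane }\ell,\\ \operatorname{logit}p&=\delta^2\beta/S&&\text{at every other switch.}\end{aligned}\tag{5}$$
Here $\gamma=8\varepsilon^{-1}\log|\Pi|$, where $\Pi$ is the product of the teams' checkpoint sets. Since $|\Pi|\le g^{4d}$, both $|\Pi|$ and $\gamma$ are $O(1)$.

### C. Proof of Theorem 1

We need three more lemmas. The first analyzes one switch, the second shows that the lane records the potential gap, and the third identifies where a team parks. When the other teams are frozen, $\psi(y)$ denotes the potential as a function of the state of team $a$.

**Lemma 3.** *For each switch and each $p\in[\delta^5,1-\delta^5]$, there are gate speeds $\eta^\pm\in(0,1]$, independent of $\phi$, such that:*

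*(a) If the other teams are frozen, the probability $p_\psi$ of a front exit, starting from $o$, satisfies*
$$\operatorname{logit}p_\psi=\operatorname{logit}p+\beta\big(\psi(u^+)-\psi(u^-)\big)+O(\delta^6bL).$$

*(b) Whether or not the other teams are frozen, the probability of a front exit from $o$ is $p+O(\delta^6)$. From any state of the switch, the mean exit time is $O(\delta^{-11}L^2/H)$.*

*Proof.* Freeze the other teams and normalize $w=e^{\beta\psi}$ so that $w(o)=1$. Form a network whose vertices are the states and the menus of the switch. Join $y$ to each menu $K\ni y$ with conductance $\eta_Kw(y)$, where $\eta_K$ is the speed of $K$. Until an exit is reached, two steps of the network walk have the law of one revision.

Let $\bar u^\pm$ be the states where the gates meet the body. By (S) and the series law, the quantities in (N1) are
$$Z^\pm=\frac1{\eta^\pm}\left(\frac1{w(u^\pm)}+\frac1{w(\bar u^\pm)}\right)+r^\pm,$$
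where $r^\pm=\frac12\big(\mathcal R(o,\bar u^\pm)+\mathcal R(\bar u^+,\bar u^-)-\mathcal R(o,\bar u^\mp)\big)$ depends only on the body. Let a subscript $0$ denote the case $w\equiv1$. Then $r_0^\pm=O(L)$, so we can choose $\eta^\pm\in(0,1]$ with
$$Z_0^+=\frac{\delta^{-6}L}p,\qquad Z_0^-=\frac{\delta^{-6}L}{1-p}.$$
By (N1), the front-exit probability for $w\equiv1$ is exactly $p$.

For (a), note that $w=1+O(bL)$ on the switch. By (N3), $w(u^\pm)r^\pm=r_0^\pm+O(bL^2)$. Also $w(\bar u^\pm)/w(u^\pm)=1+O(b)$. Hence
$$w(u^\pm)Z^\pm=\frac2{\eta^\pm}(1+O(b))+r_0^\pm+O(bL^2)=Z_0^\pm\big(1+O(\delta^6bL)\big),$$
where we used $Z_0^\pm\ge\delta^{-6}L$ and $L\ge\delta^{-6}$. Taking the logarithm of $Z^-/Z^+$ proves (a).

For (b), first let the agents of team $a$ choose uniformly, so that its motion does not depend on the other teams. Every state has resistance $O(\delta^{-11}L)$ to the exits. The total conductance at a state equals its total speed, which is $O(1)$. By (N2), the mean number of revisions before exit is $O(\delta^{-11}L^2)$, and the mean exit time is at most some $t_0=O(\delta^{-11}L^2/H)$.

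By (2) and (4), restoring log-linear choices changes the law of the joint path up to exit by $O(\delta^{-11/2}bL)=O(\delta^6)$. This gives the claim on the exit probability. With Markov's inequality, it also shows that exit occurs within time $4t_0$ with probability at least $1/2$, from every joint state. Iterating bounds the mean by $8t_0$. ∎

With the other teams frozen, let $\psi^*$ be the maximum of $\psi$ over the track and the reference states.

**Lemma 4.** *Freeze the other teams, and let team $a$ start in a funnel. Number the switches it enters by $k=0,1,\dots$. Let $\ell_k$ be the lane of the $k$th switch, and let $\psi_k$ be the potential at its rear exit. With probability $1-O(\delta)$,*
$$2\ell_k/\beta=\psi^*-\psi_k+O(\delta^2)\quad\text{for all }\ 5\delta^{-2}S\le k\le\delta^{-4}S.\tag{6}$$

*Proof.* Let $\xi_k=1$ if the $k$th switch is left through the rear, and $\xi_k=-1$ otherwise. Its conditional mean given the past is $-\tanh(\frac12\operatorname{logit}p_\psi)$.

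Suppose the stage is neither first nor last in its rectangle. Then $\operatorname{logit}p_\psi=O(bL)$, and the front exit is within $O(1)$ of the rear exit of either possible next switch. Lemma 3(a), (4) and (5) give
$$\frac2\beta\,\mathbb E[\xi_k\mid\text{past}]+\psi_{k+1}-\psi_k=-\frac{\delta^2}S+O(\delta^6L/n).$$
At the other $2M$ stages of a lap, the same equation holds with error $O(1/\beta+(B+L)/n)=O(\delta^{21})$. The absolute errors sum to $O(\delta^6)$ per lap, and to $O(\delta^2)$ over $\delta^{-4}$ laps.

The martingale with increments $\frac2\beta(\xi_k-\mathbb E[\xi_k\mid\text{past}])$ has variance at most $4\delta^{-4}S/\beta^2=O(\delta^5)$ over these laps. By Doob's maximal inequality, it stays within $\delta^2$ of zero with probability $1-O(\delta)$. On that event, for all $k'\le k\le\delta^{-4}S$,
$$\frac2\beta\sum_{i=k'}^{k-1}\xi_i+\psi_k-\psi_{k'}=-\frac{\delta^2(k-k')}S+O(\delta^2).\tag{7}$$

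Put $F_k=2\ell_k/\beta+\psi_k\in[0,4]$. We have $\ell_{k+1}=\ell_k+\xi_k$, except that reflection may add $2$ in lane $0$ or subtract $2$ in lane $B$. Fix $k$ in the range of (6).

*Upper bound.* If lane $0$ were not visited before step $k$, then (7) would give $F_k\le4-5+O(\delta^2)<0$. So there is a last visit $k'<k$ to lane $0$. Then
$$F_k\le F_{k'}+4/\beta+O(\delta^2)\le\psi^*+O(\delta^2).$$

*Lower bound.* Every track state and reference state is within $O(B+L)$ of the rear exit of some switch used in the preceding lap. So some $k'\in[k-S,k]$ has $F_{k'}\ge\psi_{k'}\ge\psi^*-O(\delta^2)$. If lane $B$ is visited in $[k',k]$, replace $k'$ by the last such visit, where $F_{k'}\ge2>\psi^*$. No downward reflection occurs between $k'$ and $k$, except possibly at $k'$. Hence (7) gives $F_k\ge\psi^*-O(\delta^2)$. ∎

**Lemma 5.** *Make the parking states of all teams absorbing.*

*(a) From any joint state, team $a$ parks in mean time $O(\delta^{-16}L)$.*

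*(b) Freeze the other teams, and let team $a$ make one revision from a parking state. The checkpoint at which it next parks has, up to total variation $O(\delta)$, the following law. With probability $1/2$ it is unchanged. Otherwise it is drawn afresh, with checkpoint $i$ having probability proportional to $e^{\gamma\psi(\bar y_i)}$.*

*Proof.* (a) A revising agent chooses each action with probability at least $e^{-2\lambda b}/s_j\ge1/(2d+2)$.

Off the track, a revision never increases the total surplus of the counts over those of $y^\circ$. It decreases the surplus with at least this probability. So the track is reached in mean time $O(n/H)=O(1)$, and it is never left.

In a funnel, the length of a shortest chain to the target likewise never increases, and it decreases with at least the same probability. The funnels of one lap contain $O(SL+B)=O(n)$ menus in total.

By Lemma 3(b), the mean time to complete a lap or park is therefore $O(S\delta^{-11}L^2/H+1)=O(\delta^{-11}L)$. At each checkpoint, the conditional probability of parking is at least $\delta^5-O(\delta^6)\ge\delta^5/2$. This proves (a).

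(b) Let $u$ be the parking state. By (S), its funnel menu $K$ meets the rest of the funnel in one state $u'$. All states of $K\setminus\{u'\}$ activate $K$, and $u'$ does not. So $u$ is drawn before $u'$ with probability
$$\frac{w(u)}{w(u)+w(u')}=\frac12+O(b).$$
The same description applies to every parking state. Hence, after reaching $u'$, the team can park only by taking a rear exit at a checkpoint.

It remains to analyze the team from $u'$. Let it run without absorption, and consider its first rear exit at a checkpoint. Generate the successive exits using independent uniform random variables. Use the same variables to generate independent *ideal* trials, whose success probability at checkpoint $i$ is
$$h_i=\delta^3e^{-\gamma(\psi^*-\psi(\bar y_i))}.$$

In the first $5\delta^{-2}$ laps, the probability of any checkpoint rear exit or ideal success is $O(\delta)$. Afterwards, at any checkpoint visit where the estimate in (6) holds, Lemma 3(b) and (5) show that the rear-exit probability is $h_i+O(\delta^5)$. By Lemma 4, the two sequences agree for $\delta^{-4}$ laps except with probability
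$$O(\delta)+M\delta^{-4}O(\delta^5)=O(\delta).$$

By Lemma 1(b), some $i$ has $\psi(\bar y_i)\ge\psi^*-\varepsilon/8$, and hence $h_i\ge\delta^3/|\Pi|$. So all the ideal trials in these laps fail with probability at most $e^{-1/(\delta|\Pi|)}=O(\delta)$.

Finally, the first ideal success is at checkpoint $i$ with probability proportional to $h_i\prod_{i'}(1-h_{i'})$, where $i'$ ranges over the checkpoints preceding $i$ in the first lap. This product is $1-O(\delta^3)$, which proves (b). ∎

*Proof of Theorem 1.* We compare the parked teams with a Gibbs sampler on $\Pi$, whose size is bounded independently of $n$.

**Step 1, the Gibbs sampler.** For $\mathbf i\in\Pi$, let $\bar\phi(\mathbf i)$ be the potential when each team is at its corresponding reference state. Let $\pi\propto e^{\gamma\bar\phi}$. Lemma 1(b) gives
$$\max\bar\phi\ge\max\phi-6\lambda d^2/g\ge\max\phi-\varepsilon/8.$$
Now $\gamma\,\mathbb E_\pi\bar\phi$ equals $\log\sum e^{\gamma\bar\phi}$ minus the entropy of $\pi$, and that entropy is at most $\log|\Pi|$. Therefore
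$$\mathbb E_\pi\bar\phi\ge\max\bar\phi-\frac{\log|\Pi|}\gamma\ge\max\phi-\frac\varepsilon4.\tag{8}$$

Consider the chain on $\Pi$ in which each team has a rate-one alarm. At each alarm, with probability $1/2$, the team resamples its coordinate from $\pi$ given the others. We claim that this chain is within $\varepsilon/4$ of $\pi$ in total variation, from any start, at time
$$J=\begin{cases}2\log(4/\varepsilon),&q=1,\\ 2\lceil(2e^\gamma)^q\log(4/\varepsilon)\rceil,&q>1.\end{cases}$$
For $q=1$, one resampling suffices. For $q>1$, each conditional law dominates $e^{-\gamma}$ times the uniform law. In two units of time, all teams resample with probability at least $2^{-q}$. So the transition kernel over this period dominates $(2e^\gamma)^{-q}$ times the uniform law on $\Pi$. The claim follows by iteration.

**Step 2, coupling.** Let $\tau=\delta^{-17}L$ and $T_0=J/\omega$, so that $\omega\tau=\delta$. Realize the learning process using an independent Poisson alarm of rate $\omega$ for each team. An alarm triggers a revision if the team is parked, and is ignored otherwise. Between alarms, parking states are absorbing.

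The mean number of alarms in $[0,T_0]$ is $qJ$. Except with probability $O(J\delta)$, these alarms and the two endpoints are pairwise at least $\tau$ apart. Condition on such an alarm sequence.

By Lemma 5(a) and Markov's inequality, all teams are parked at time $\tau$ except with probability $O(\delta)$. The law of the state at time $\tau$ is the same for all such alarm sequences.

Suppose all teams are parked when an alarm occurs. Only the alarmed team moves, and it parks again within time $\tau$ except with probability $O(\delta)$. The other teams are within $O(B)$ of their reference states, which changes the potential by $O(\delta^{21})$. By Lemma 5(b), the new checkpoint can be coupled to the update in Step 1 with failure probability $O(\delta)$.

Sum these errors and average over the alarms. Except with probability $O(J\delta)$, all teams are parked at time $T_0$, at the checkpoints occupied by the Gibbs sampler at time $J$. By (8),
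$$\mathbb E[\phi(x(T_0))]\ge\max\phi-\varepsilon/2-O(J\delta).$$

**Step 3, choice of constants.** Take $1/\delta=\lceil Jg^{c'd}\rceil$, with the absolute constant $c'$ large enough that the last error is at most $\varepsilon/4$. Add $\varepsilon/(4nT_0)$ to every agent's rate. All rates now lie in $(0,1]$, so we have a clock rule. An added tick occurs by time $T_0$ with probability at most $\varepsilon/4$.

Hence (1) holds at time $T_0$ from every initial state. Applying the Markov property at time $t-T_0$ extends it to all $t\ge T_0$. Finally,
$$T_0=J\delta^{-18}L\le2J\delta^{-27}(1+n/\beta^2).$$
Set $C=2J\delta^{-27}$. Condition (ii) then implies the range of $\beta$ assumed in Appendix B. The stated bounds on $C$ follow from the definitions of $g$, $\gamma$ and $J$. ∎

### D. Proof of Theorem 2

Let $r=8\varepsilon/\lambda$. For a state $z$, define
$$\phi_z(x)=\max\{0,\,8\varepsilon-\lambda\|x-z\|_1\},\qquad A_z=\{x:\|x-z\|_1<r\}.$$
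Suppose $T(\rho,\beta)<\infty$, and fix $t>T(\rho,\beta)$ and an initial state. Under $\phi_z$, inequality (1) forces
$$\mathbb P_z(x(t)\in A_z)\ge7/8.\tag{9}$$

Let $\mathcal Z$ be the set of states whose $d$ count coordinates, omitting the last action of each population, lie in $[0,n/(\kappa d)]$ and are multiples of $\lceil12\varepsilon n/\lambda\rceil$. This spacing is at most $13\varepsilon n/\lambda$, so $|\mathcal Z|\ge P$. Distinct members of $\mathcal Z$ are at $\ell_1$ distance at least $3r$.

Let $A_z^+$ be the open ball of radius $5r/4$ about $z\in\mathcal Z$. These balls are at least $r/2$ apart. Since $2/n\le r/4$, a revision made outside $A_z^+$ is uniform under $\phi_z$. Let $\mathbb P_0$ be the law of the process under the zero potential.

*Travel.* The laws $\mathbb P_0$ and $\mathbb P_z$ agree until the first visit to $A_z^+$. By (9), the process under $\mathbb P_0$ visits at least $7P/8$ of the balls by time $t$, in expectation. Moving between two balls takes at least $rn/4$ revisions, and the mean number of revisions is at most $nt$. Thus
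$$nt\ge\left(\frac{7P}8-1\right)\frac{2\varepsilon n}\lambda\ge\frac{P\varepsilon n}\lambda .$$

*Information.* Let $V_z$ count the revisions made from $A_z^+$ by time $t$. Then $\sum_z\mathbb E_0V_z\le nt$ and $\sum_z\mathbb P_0(x(t)\in A_z)\le1$. Hence some $z\in\mathcal Z$ satisfies both
$$\mathbb E_0V_z\le2nt/P\quad\text{and}\quad\mathbb P_0(x(t)\in A_z)\le2/P\le1/8.$$
By (9) and (2),
$$\frac34\le\frac{\beta\lambda}{2n}\sqrt{\frac{2nt}P}.$$
Therefore $t\ge Pn/(\beta\lambda)^2$. ∎

### E. Proof of Theorem 3

Use potentials that depend only on the state of team $a$. That state is then an irreducible Markov chain with total jump rate at most $n$. By Definition 3, it is reversible with stationary law
$$\pi_\phi=\nu e^{\beta\phi}/Z_\phi,\qquad Z_\phi=\sum_x\nu(x)e^{\beta\phi(x)}\ge1.$$
Suppose $T(\rho,\beta)<\infty$. Define $\phi_z$, $A_z$ and $\mathcal Z$ as in Appendix D, on the team's state space.

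**Step 1, every ball has mass.** Letting $t\to\infty$ in (9) gives $7/8\le\pi_{\phi_z}(A_z)\le e^{8\varepsilon\beta}\nu(A_z)$. So, for every state $z$,
$$\nu(A_z)\ge\tfrac78e^{-8\varepsilon\beta}.\tag{10}$$
Summing over the disjoint balls centered in $\mathcal Z$ gives
$$e^{8\varepsilon\beta}\ge7P_a/8.\tag{11}$$

**Step 2, two peaks.** Let $x_0$ be the state in which all agents of the team play their first action, and $x_1$ the state in which all play their second. Then $\|x_0-x_1\|_1\ge2/\kappa$. Define
$$\begin{aligned}\phi(x)&=\max\{0,\ \tfrac12-\lambda\|x-x_0\|_1,\ 1-\lambda\|x-x_1\|_1\},\\ f(x)&=\min\{1,\ \max\{0,\ 2\kappa\|x-x_0\|_1-1\}\}.\end{aligned}$$

Since $\lambda\ge2\kappa$, the potential vanishes when $\frac1{4\kappa}\le\|x-x_0\|_1\le\frac3{2\kappa}$. Since $2/n\le\frac1{4\kappa}$, every revision that changes $f$ starts in this region, and it changes $f$ by at most $4\kappa/n$. The region has stationary mass at most $1/Z_\phi$. So the right side of (3) is at most $16\kappa^2t/(nZ_\phi)$.

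On $A_{x_0}$ we have $f=0$ and $\phi\ge\frac12-8\varepsilon$. By (10) and $\varepsilon\le1/64$,
$$\pi_\phi(A_{x_0})\ge\frac{7e^{\beta(1/2-16\varepsilon)}}{8Z_\phi}\ge\frac{7e^{\beta/4}}{8Z_\phi}.$$

Let $t>T(\rho,\beta)$. Since $\max\phi=1$ and $\phi\le1/2$ wherever $f<1$, inequality (1) gives $\mathbb P(f(x(t))=1)\ge1-2\varepsilon\geq 31/32$ from every initial state. Hence (3) yields
$$\frac{31}{32}\cdot\frac{7e^{\beta/4}}{8Z_\phi}\le\frac{16\kappa^2t}{nZ_\phi},$$
so $t\ge ne^{\beta/4}/(20\kappa^2)$. By (11), $e^{\beta/4}\ge(7P_a/8)^{1/(32\varepsilon)}$, which completes the proof. ∎
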